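\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,enumerate,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\Var{\operatorname{Var}}
\def\Bin{\operatorname{Bin}}

\begin{document}

\title{Tight Bounds for $(k,d)$-Choice Balls-into-Bins: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(k,d)$-choice process allocates $n$ balls to $n$ bins in $n/k$ rounds, using the best $k$ of $d$ random choices in each round. Here $1\le k<d\le n$ and $k$ divides $n$. Let $d_k=d/(d-k)$. Park showed that, with probability $1-o(1)$, the maximum load is $\ln\ln n/\ln(d-k+1)$ plus a term that is $O(1)$ if $d_k$ is bounded and $(1+o(1))\ln d_k/\ln\ln d_k$ if $d_k\to\infty$. We give a short, self-contained proof of this theorem for the same range of parameters. Three deterministic observations reduce both the upper and the lower bound to elementary estimates for binomial random variables. The proof needs no majorization, and the only tail bounds it uses are those of Markov and Chebyshev.
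\end{abstract}

\section{Introduction}

When $n$ balls are thrown into $n$ bins independently and uniformly at random (i.u.r.), the fullest bin receives $(1+o(1))\ln n/\ln\ln n$ of them with high probability \cite{RS98}. Azar, Broder, Karlin and Upfal \cite{ABKU} proved that this drops to $\ln\ln n/\ln d+O(1)$ if every ball takes the least loaded of $d\ge2$ random bins. Berenbrink et al.\ \cite{BCSV} extended the analysis to arbitrarily many balls, and Talwar and Wieder \cite{TW} later simplified that extension. Processes that lie between one and two choices include the $(1+\beta)$-choice process of Peres et al.\ \cite{PTW} and the thinning processes of Feldheim and Gurel-Gurevich \cite{FG}.

Park \cite{Park} studied another intermediate model, $(k,d)$-choice, in which a group of $k$ balls shares $d$ random choices. Park's main theorem determines the maximum load even when $k$ and $d$ grow with $n$. The answer is the sum of a single choice term and a multiple choice term. Its proof passes through a serialized process, a truncated single choice process, and several majorization and domination couplings. We know of no other proof.

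In this paper we prove the theorem directly. A round can be carried out by throwing $d$ balls and removing the $d-k$ highest. When $d_k=d/(d-k)$ is large, only about $n/d_k$ balls are ever removed. So any load that many more than $n/d_k$ bins would reach without removals is still reached by most of those bins. This gives the single choice term. At higher loads we record, for each ball, the position of its bin in the current order by load. These positions are independent and uniform, and a round keeps a high ball exactly when more than $d-k$ of its balls are high. This gives the multiple choice term.

The remainder of this section states the theorem and compares the two proofs. Section~\ref{sec:model} fixes notation, and Section~\ref{sec:prop} contains the three observations and states two lemmas. The upper and lower bounds are derived in Sections~\ref{sec:up} and~\ref{sec:lo}. The lemmas are proved in Section~\ref{sec:lem}, and Section~\ref{sec:con} concludes.

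\subsection{Main Results}

Throughout, $k$ and $d$ may depend on $n$, and $k$ divides $n$. We use the description of the process by heights, which is given in \cite[Section 1]{Park} to settle what happens when a bin is sampled more than once.

\begin{framed}
\noindent{\bf The $(k,d)$-choice process:}\\
Start with $n$ empty bins and perform $n/k$ rounds. In a round, throw $d$ balls one after another into bins chosen i.u.r. The \emph{height} of a ball is the load of its bin just after it lands. Then remove the $d-k$ highest of these $d$ balls, breaking ties at random, and keep the other $k$.
\end{framed}

\begin{theorem}[Park {\cite[Theorem 1]{Park}}]\label{thm:main}
Let $1\le k<d\le n$ with $k\mid n$, let $d_k=d/(d-k)$, and let $M$ be the maximum load at the end of the $(k,d)$-choice process. As $n\to\infty$, the following hold with probability $1-o(1)$.
\begin{enumerate}[(i)]
\item If $d_k=O(1)$, then $\displaystyle M=\frac{\ln\ln n}{\ln(d-k+1)}\pm O(1)$.
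\item If $d_k\to\infty$, then $\displaystyle M=\frac{\ln\ln n}{\ln(d-k+1)}+(1\pm o(1))\frac{\ln d_k}{\ln\ln d_k}$.
\end{enumerate}
\end{theorem}

In part (i), our proof places the additive term between $-6$ and $100d_k+2$.

\subsection{Comparison with the Original Proof}

From \cite{Park} we keep the split of the analysis at about $n/d_k$ bins, and the remark that keeping a high ball takes $d-k+1$ high throws. Proceeding level by level, with geometrically shrinking amounts of time in the lower bound, is due to Azar et al.\ \cite{ABKU}. Naming a bin by its position in the sorted order is standard in coupling arguments \cite{ABKU,BCSV}. Subtracting the rejected balls from a single choice count is used for thinning in \cite[Lemma 5.2]{FG}. No result of these papers is assumed below.

The savings come from properties (i)--(iii) of Section~\ref{sec:prop}.
\begin{itemize}
\item Property (i) is a subtraction. It replaces all comparisons with single choice in \cite{Park}, including the serialization, the truncated process and the couplings of Lemmas 7--10 there.
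\item Property (ii) is a recursion that holds for every outcome. One union bound makes the whole induction deterministic, so the conditioning and the comparison with auxiliary variables in Lemmas 4--6 there are not needed.
\item Property (iii) reduces the climb through the top levels to a single waiting time. The same argument serves bounded and unbounded $d_k$. In \cite{Park}, bounded $d_k$ is handled by a majorization between $(k,d)$-choice and $(k+1,d+1)$-choice together with the lower bound of \cite{ABKU}.
\end{itemize}

\section{Model, Notations, and Definitions}\label{sec:model}

\subsection{The Model and Notations}

We write w.h.p.\ for ``with probability $1-o(1)$'', take $n$ to be large, and set
\[
s=d-k,\qquad D=d_k=\frac ds,\qquad R=\frac nk,\qquad
L=\frac{\ln\ln n}{\ln(s+1)},\qquad \lambda=\frac{\ln D}{\ln\ln D}.
\]
The quantity $\lambda$ is used only when $D\to\infty$. Note that $1<D\le n$ and $(s+1)^L=\ln n$. If $D\ge2$, then $d\le2k$, so the total numbers of thrown and removed balls satisfy
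\begin{equation}\label{eq:totals}
Rd\le 2n,\qquad Rs\le 2n/D.
\end{equation}
For integers $y,r\ge0$ we use two counts.
\begin{itemize}
\item $\nu_y(r)$ counts the bins of load at least $y$ after round $r$, and $\nu_y=\nu_y(R)$.
\item $Y_y(r)$ counts the bins hit by at least $y$ of the $rd$ throws of the first $r$ rounds.
\end{itemize}
The count $\nu_y(r)$ is nondecreasing in $r$ and nonincreasing in $y$. Balls are always removed from the top of a bin. Hence, for $y\ge1$, $\nu_y(r)$ is also the number of balls of height exactly $y$ kept in the first $r$ rounds. It is convenient to let the process continue beyond round $R$; the load $M$ always refers to round $R$.

\subsection{Definitions}

\begin{definition}
Just before each throw, list the bins by decreasing load, counting the balls already thrown in the current round and breaking ties by bin number. The \emph{rank} of the ball is the position of its bin in this list.
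\end{definition}

The list is determined by the past, and the bin is uniform given the past. Therefore \emph{the ranks of all thrown balls are independent and uniform on $\{1,\dots,n\}$}. Moreover,
\begin{equation}\label{eq:rank}
\text{height}>y\quad\Longleftrightarrow\quad
\text{rank}\le\#\{\text{bins of load at least $y$ just before the throw}\}.
\end{equation}

\begin{definition}
For an integer $0\le m\le n$, let $N_r(m)$ be the number of balls of round $r$ with rank at most $m$. With $z^+=\max\{z,0\}$, let
\[
F(m)=\sum_{r=1}^R\bigl(N_r(m)-s\bigr)^+ .
\]
\end{definition}

The function $F$ is nondecreasing. For fixed $m$, the $N_r(m)$ are independent $\Bin(d,m/n)$ variables.

\section{Key Properties of $(k,d)$-choice}\label{sec:prop}

\noindent{\bf Properties of $(k,d)$-choice:} The following hold for every outcome and all integers $y\ge0$ and $r,m\ge1$.
\begin{enumerate}[(i)]
\item $Y_y(r)-rs\le\nu_y(r)\le Y_y(r)$.
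\item $\nu_{y+1}\le F(\nu_y)$.
\item Suppose that $\nu_y(r-1)\ge2m$ and $\nu_{y+1}(r-1)\le m$. If more than $s$ balls of round $r$ have rank in $(m,2m]$, then $\nu_{y+1}(r)>\nu_{y+1}(r-1)$.
\end{enumerate}

\begin{proof}
{\bf Part (i):} The load of a bin is at most the number of throws that hit it. The two are equal unless the bin has lost a ball, and at most $rs$ bins have.

{\bf Part (ii):} Suppose that round $r\le R$ keeps $c\ge1$ balls of height $y+1$. The $s$ removed balls are at least as high, so the round has at least $s+c$ balls of height greater than $y$. Removing balls of height greater than $y$ takes no bin below load $y$. Hence at every moment of the round, at most $\nu_y(r)\le\nu_y$ bins have load at least $y$. By (\ref{eq:rank}), $N_r(\nu_y)\ge s+c$. Thus $c\le(N_r(\nu_y)-s)^+$, which is also true when $c=0$. Now sum over $r$.

{\bf Part (iii):} By (\ref{eq:rank}), every ball with rank in $(m,2m]$ has height greater than $y$. There are more than $s$ such balls, so one of them is kept. Also, some ball of the round has height exactly $y+1$. Otherwise at most $m$ bins would have load at least $y+1$ throughout the round, and (\ref{eq:rank}) would give height $y+1$ to every ball with rank in $(m,2m]$. Since higher balls are removed first, a ball of height $y+1$ is kept.
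\end{proof}

We combine these properties with two estimates, proved in Section~\ref{sec:lem}. Neither involves the removal rule.

\begin{lemma}\label{lem:single}
Suppose that $D\to\infty$. Fix $c>0$, and let $h=\lceil c\lambda\rceil$ and $R/2\le r\le R$. Then
\[
\E Y_h(r)=nD^{-c+o(1)}\qquad\text{and}\qquad \Var Y_h(r)\le\E Y_h(r).
\]
\end{lemma}

\begin{lemma}\label{lem:bin}
Let $0<m\le n/D$, $x=Dm/n$ and $N\sim\Bin(d,m/n)$. Then
\[
m(x/8)^s\;\le\; R\Pr(N>s)\;\le\; R\,\E\bigl[2^{(N-s)^+}-1\bigr]\;\le\; m(8x)^s .
\]
\end{lemma}

\section{Upper Bound Analysis}\label{sec:up}

We first find a level $h$ that at most $n/(100D)$ bins reach, and then bound $M-h$.

\subsection{Upper Bound on $\nu_h$}

\begin{theorem}\label{thm:up1}
If $h=\lceil100D\rceil$, then $\nu_h\le n/(100D)$. If $D\to\infty$, $\varepsilon>0$ is fixed and $h=\lceil(1+\varepsilon)\lambda\rceil$, then w.h.p.\ $\nu_h\le nD^{-1-\varepsilon/2}\le n/(100D)$.
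\end{theorem}

\begin{proof}
Only $n$ balls are kept, so $\nu_h\le n/h$, which gives the first claim. For the second, property (i) and Lemma~\ref{lem:single} give $\E\nu_h\le nD^{-1-\varepsilon+o(1)}$, and we apply Markov's inequality.
\end{proof}

\subsection{Upper Bound on $M-h$}

\begin{theorem}\label{thm:up2}
Suppose that $D\le n/\ln^3n$. Then w.h.p.\ every $h$ with $\nu_h\le n/(100D)$ satisfies $M\le h+\lceil L\rceil$.
\end{theorem}

\begin{proof}
For an integer $1\le m\le n/D$, put $A_m=m(8Dm/n)^s$. The terms of $F(m)$ are independent, so Lemma~\ref{lem:bin} gives $\E\,2^{F(m)}\le(1+A_m/R)^R\le e^{A_m}$. By Markov's inequality,
\[
\Pr\bigl(F(m)>2A_m+3\ln n\bigr)\le e^{A_m}\,4^{-A_m}\,8^{-\ln n}\le n^{-2}.
\]
Next let $\ell=\lfloor6\ln n\rfloor$. Since $8D\ell/n\le1$, Lemma~\ref{lem:bin} and a union bound over the rounds give
\[
\Pr\bigl(F(\ell)>0\bigr)\le A_\ell\le 8D\ell^2/n=O(1/\ln n).
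\]
Hence w.h.p.\ we have $F(\ell)=0$ and
\begin{equation}\label{eq:F}
F(m)\le\max\bigl\{m(32Dm/n)^s,\ 6\ln n\bigr\}\qquad\text{for all }1\le m\le n/D.
\end{equation}

The rest is deterministic. Let $\nu_h\le n/(100D)$, and put $z=h+\lceil L\rceil$ and $u_y=32D\nu_y/n$, so that $u_h\le0.32<1/e$. Suppose that $\nu_z>6\ln n$. For $h\le y<z$ we then have $6\ln n<\nu_{y+1}\le\nu_y\le n/D$, so property (ii) and (\ref{eq:F}) yield $u_{y+1}\le u_y^{s+1}$. It follows that
\[
u_z\le\exp\bigl(-(s+1)^{\lceil L\rceil}\bigr)\le1/n .
\]
This means $\nu_z<1$, a contradiction. Therefore $\nu_z\le\ell$, and property (ii) gives $\nu_{z+1}\le F(\ell)=0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
If $D=O(1)$, Theorems~\ref{thm:up1} and~\ref{thm:up2} give $M\le L+100D+2$ w.h.p. If $D\to\infty$, fix $\varepsilon>0$ and let $h=\lceil(1+\varepsilon)\lambda\rceil$. When $D\le n/\ln^3n$, the two theorems give $M\le h+\lceil L\rceil$ w.h.p. When $D>n/\ln^3n$, we have $nD^{-1-\varepsilon/2}<1$, so Theorem~\ref{thm:up1} alone gives $M<h$ w.h.p. In either case $M\le L+(1+2\varepsilon)\lambda$ w.h.p. Since this holds for each fixed $\varepsilon$, it also holds when $\varepsilon\to0$ slowly enough.
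\end{proof}

\section{Lower Bound on the Maximum Load}\label{sec:lo}

Let $r_0=\lceil R/2\rceil$. The first $r_0$ rounds bring $n/D$ bins to a level $h$, and the remaining rounds add about $L$ further levels.

\subsection{Lower Bound on $\nu_h(r_0)$}

\begin{theorem}\label{thm:lo1}
If $D\to\infty$, $0<\varepsilon<1$ is fixed and $h=\lceil(1-\varepsilon)\lambda\rceil$, then w.h.p.\ $\nu_h(r_0)\ge n/D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:single}, $Y=Y_h(r_0)$ has mean $(n/D)D^{\varepsilon+o(1)}$, which tends to infinity because $n/D\ge1$. Its variance is at most its mean, so Chebyshev's inequality gives $Y\ge\E Y/2\ge3n/D$ w.h.p. By property (i) and (\ref{eq:totals}), $\nu_h(r_0)\ge Y-2n/D$.
\end{proof}

\subsection{Lower Bound on $M-h$}

\begin{theorem}\label{thm:lo2}
Suppose that $D\le\sqrt n$. Then w.h.p.\ every $h\ge0$ with $\nu_h(r_0)\ge n/D$ satisfies $M\ge h+\lfloor L\rfloor-5$.
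\end{theorem}

\begin{proof}
Let $j=\lfloor L\rfloor-5$. The claim is trivial if $j\le0$, so assume $j\ge1$. Let $m_0$ be the largest power of two not exceeding $n/D$. For $0\le i\le j$, put
\[
m_i=2^{-a_i}m_0,\qquad\text{where } a_i=10\bigl((s+1)^i-1\bigr)-i.
\]
The integers $a_i$ start at $0$ and strictly increase, because
\begin{equation}\label{eq:a}
a_{i+1}=(s+1)a_i+s(i+10)-1 .
\end{equation}
Also $a_j\le10(s+1)^{L-5}\le\frac{10}{32}\ln n$, so $2^{a_j}\le n^{1/4}$. Thus $m_0>m_1>\dots>m_j\ge n^{1/4}/2$, and all of these numbers are powers of two.

Divide the rounds after $r_0$ into consecutive stages $0,1,\dots,j-1$. A round of stage $i$ is \emph{good} if more than $s$ of its balls have rank in $(m_i/2,m_i]$. Stage $i$ ends with its $m_{i+1}$-th good round. Let $W_i$ be its length, and let $W=\sum_{i<j}W_i$.

\medskip\noindent
{\bf Part A:} If $W\le R/2$ and $\nu_h(r_0)\ge n/D$, then $M\ge h+j$.

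Suppose that at least $m_i$ bins have load at least $h+i$ when stage $i$ begins. This is true for $i=0$. By property (iii), each good round of the stage increases the number of bins of load at least $h+i+1$, unless that number already exceeds $m_i/2\ge m_{i+1}$. So the number is at least $m_{i+1}$ when the stage ends. By induction, $\nu_{h+j}(r_0+W)\ge m_j\ge1$. Since $W$ is an integer, $r_0+W\le\lceil R/2\rceil+\lfloor R/2\rfloor=R$.

\medskip\noindent
{\bf Part B:} $W\le R/2$ w.h.p.

The stages depend only on the ranks, which are independent. Hence the $W_i$ are independent, and $W_i$ is a sum of $m_{i+1}$ independent geometric variables with success probability $q_i=\Pr(\Bin(d,m_i/(2n))>s)$. Apply Lemma~\ref{lem:bin} with $m=m_i/2$. Since $m_0\ge n/(2D)$, we have $x\ge2^{-a_i-2}$, and so $Rq_i\ge m_i2^{-1-s(a_i+5)}$. By (\ref{eq:a}),
\[
\E W_i=\frac{m_{i+1}}{q_i}\le R\,2^{(s+1)a_i-a_{i+1}+5s+1}=R\,2^{2-s(i+5)}\le R\,2^{-i-3}.
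\]
Therefore $\E W\le R/4$, and
\[
\Var W\le\sum_{i<j}\frac{m_{i+1}}{q_i^2}=\sum_{i<j}\frac{(\E W_i)^2}{m_{i+1}}\le\frac{(R/4)^2}{m_j}.
\]
Chebyshev's inequality gives $\Pr(W>R/2)\le1/m_j\le2n^{-1/4}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
If $D=O(1)$, take $h=0$. Since $\nu_0(r_0)=n$, Theorem~\ref{thm:lo2} gives $M\ge L-6$ w.h.p. If $D\to\infty$, fix $0<\varepsilon<1$ and let $h=\lceil(1-\varepsilon)\lambda\rceil$. When $D\le\sqrt n$, Theorems~\ref{thm:lo1} and~\ref{thm:lo2} give $M\ge h+L-6$ w.h.p. When $D>\sqrt n$, we have $L\le\log_2\ln n=o(\lambda)$, and Theorem~\ref{thm:lo1} alone gives $M\ge h$ w.h.p. In either case $M\ge L+(1-2\varepsilon)\lambda$ w.h.p. As before, let $\varepsilon\to0$ slowly enough.
\end{proof}

\section{Proof of Lemmas}\label{sec:lem}

Both proofs use the bounds $(a/b)^b\le\binom ab\le(ea/b)^b$ for integers $1\le b\le a$.

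\subsection{Proof of Lemma~\ref{lem:single}}

Let $T=rd$. Then $T\ge Rk/2=n/2$, and $T\le2n$ by (\ref{eq:totals}). The choice of $h$ gives $h\ln h=(c+o(1))\ln D$ and $h=o(\ln D)$. In particular $h\le T$. Let $B_i\sim\Bin(T,1/n)$ be the number of throws that hit bin $i$ in the first $r$ rounds. Since $(1-1/n)^{2n}\ge1/16$,
\[
\frac1{16}\Bigl(\frac1{2h}\Bigr)^h\le\binom Th n^{-h}\Bigl(1-\frac1n\Bigr)^{T-h}\le\Pr(B_i\ge h)\le\binom Th n^{-h}\le\Bigl(\frac{2e}h\Bigr)^h .
\]
Both ends are $D^{-c+o(1)}$, which gives the mean.

Given $B_1=b$, the variable $B_2$ is $\Bin(T-b,1/(n-1))$, so $\Pr(B_2\ge h\mid B_1=b)$ is nonincreasing in $b$. Hence $\Pr(B_2\ge h\mid B_1\ge h)\le\Pr(B_2\ge h)$. This is the familiar negative correlation between bins (see \cite{DR}). Thus $Y_h(r)$ is a sum of indicators with nonpositive pairwise covariances, and its variance is at most its mean. \qed

\subsection{Proof of Lemma~\ref{lem:bin}}

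Let $p=m/n=x/D\le s/d$. Since $\binom d{s+1}=\frac k{s+1}\binom ds$ and $Rkp=m$,
\[
Q:=R\binom d{s+1}p^{s+1}=\frac m{s+1}\binom ds p^s .
\]
From $D^s\le\binom ds\le(eD)^s$ and $2\le s+1\le2^s$ we obtain $m(x/2)^s\le Q\le\frac12m(ex)^s$.

For the first inequality, note that $(1-p)^{k-1}\ge(k/d)^k=(1+s/k)^{-k}\ge e^{-s}$. Hence
\[
R\Pr(N>s)\ge R\Pr(N=s+1)=Q(1-p)^{k-1}\ge m\Bigl(\frac x{2e}\Bigr)^s\ge m(x/8)^s .
\]
The second inequality holds because $2^{(N-s)^+}-1$ is at least $1$ when $N>s$, and is $0$ otherwise. For the third, use
\[
2^{(N-s)^+}-1\le2\binom N{s+1}2^{N-s-1}.
\]
The product $\binom N{s+1}2^{N-s-1}$ counts the ways to choose $s+1$ successful trials and then any set of successful trials among the other $k-1$. Its expectation is therefore $\binom d{s+1}p^{s+1}(1+p)^{k-1}$. Since $(1+p)^{k-1}\le e^{dp}\le e^s$,
\[
R\,\E\bigl[2^{(N-s)^+}-1\bigr]\le2Qe^s\le m(e^2x)^s\le m(8x)^s ,
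\]
as required. \qed

\section{Conclusion and Future Work}\label{sec:con}

We have obtained the tight bounds for $(k,d)$-choice with $n$ balls by counting the removed balls and using the independence of the ranks. The random tie-breaking played no role, so the proof applies to any tie-breaking rule that does not look at future throws.

We have aimed only for the probability $1-o(1)$ asserted in Theorem~\ref{thm:main}, and we have not treated the separate result of \cite{Park} on more than $n$ balls for $d\ge2k$. Properties (i)--(iii) hold for any number of rounds. It would be interesting to know whether they also simplify the heavily loaded case, and whether they help when $d<2k$, a case left open in \cite{Park}.

\begin{thebibliography}{9}

\bibitem{ABKU}
Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal.
Balanced allocations.
{\em SIAM Journal on Computing}, 29(1):180--200, 1999.

\bibitem{BCSV}
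P.~Berenbrink, A.~Czumaj, A.~Steger, and B.~V\"ocking.
Balanced allocations: The heavily loaded case.
{\em SIAM Journal on Computing}, 35(6):1350--1385, 2006.

\bibitem{DR}
D.~Dubhashi and D.~Ranjan.
Balls and bins: A study in negative dependence.
{\em Random Structures \& Algorithms}, 13(2):99--124, 1998.

\bibitem{FG}
O.~N. Feldheim and O.~Gurel-Gurevich.
The power of thinning in balanced allocation.
arXiv:1807.01132, 2018.

\bibitem{Park}
G.~Park.
A generalization of multiple choice balls-into-bins: Tight bounds.
arXiv:1201.3310. Brief announcement in {\em PODC 2011}, pages 297--298.

\bibitem{PTW}
Y.~Peres, K.~Talwar, and U.~Wieder.
The $(1+\beta)$-choice process and weighted balls into bins.
In {\em SODA 2010}, pages 1613--1619.

\bibitem{RS98}
M.~Raab and A.~Steger.
``Balls into bins'': A simple and tight analysis.
In {\em RANDOM 1998}, pages 159--170.

\bibitem{TW}
K.~Talwar and U.~Wieder.
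Balanced allocations: A simple proof for the heavily loaded case.
In {\em ICALP 2014}, pages 979--990.

\end{thebibliography}

\end{document}
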